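# A sharp curse of dimensionality for cross-fitted inverse probability weighting based on the highly adaptive lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Ertefaie, Hejazi and van der Laan proposed inverse probability weighting with an undersmoothed highly adaptive lasso as an efficient procedure free of an asymptotic curse of dimensionality. We determine how far this is true of their estimator, whose indicator basis functions have knots at the observations, when the covariates do not fill a cube. Suppose that $d\ge2$ covariates have a bounded, suitably regular density that puts mass $O(\delta^\alpha)$, $\alpha\ge1$, within distance $\delta$ of the gaps in its support. Suppose also that the outcome is bounded, and that the log odds of treatment and the outcome regressions have finite sectional variation norm. With suitable tuning, the squared error of the propensity score and the remainder in the efficient expansion are then at most $n^{-2\alpha/(3\alpha+2d-2)}$, up to logarithms. For each $d$ and $\alpha$ we construct one distribution, with polynomial log odds, at which this exponent cannot be improved. For the propensity score, the lower bound holds at every $L_1$-norm bound and truncation level. For the cross-fitted, unstabilized estimator of the average treatment effect, it holds for every selector among polynomially many such fits. Hence this estimator can be made efficient throughout the class if $\alpha>2(d-1)$, and cannot be made root-$n$ consistent throughout the class if $\alpha<2(d-1)$. When the covariates in the example are uniform on a cube with a ball removed, its best rate is $n^{-2/(2d+1)}$, up to logarithms.

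## 1 Introduction

Inverse probability weighted estimators of causal effects need a single nuisance parameter, the propensity score. Hirano et al. (2003) showed that they are efficient when a sufficiently smooth propensity score is estimated by an undersmoothed series, but the smoothness required grows with the number $d$ of covariates. Building on van der Laan et al. (2019), Ertefaie et al. (2020) replaced the series by the highly adaptive lasso (Benkeser & van der Laan, 2016). Their efficiency theorems assume finite sectional variation norms, a score condition, and that the selected basis functions approximate a certain ratio of nuisance parameters. They place no condition on $d$ or on the covariate distribution. The approach has since been carried to other parameters (Ertefaie et al., 2023; Wolf et al., 2026).

The argument needs the propensity score to converge faster than $n^{-1/4}$. Empirical risk minimizers over a whole ball of the sectional variation norm do so (van der Laan, 2017), and indeed reach $n^{-1/3}$ up to logarithms (Bibaut & van der Laan, 2019). Computing them takes on the order of $n^d$ basis functions (Fang et al., 2021). The estimator of Ertefaie et al. (2020) uses only the $O(n)$ basis functions with knots at the observations. For this smaller basis, van der Laan (2023) and Munch et al. (2024) recover the rate when the measures generated by the true function have bounded densities with respect to the marginal distributions of the covariates. Schuler et al. (2024) weaken this to square integrable densities, and García Meixide et al. (2026) treat principal component reductions of the basis. These conditions can fail even for a polynomial if some region of covariate space is never observed, and the results do not say what the rate then is.

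We find the worst-case rate in that setting, up to logarithms, for the regular covariate densities of Assumption 2 below. If the mass within distance $\delta$ of the unobserved region is $O(\delta^\alpha)$, the rate is
$$
r_n=n^{-2\alpha/(3\alpha+2d-2)} .
$$
More precisely,

(i) under finite sectional variation norms and with a bounded outcome, a deterministic tuning attains $r_n$, both for the squared error of the propensity score and for the remainder of the weighted estimator;

(ii) at one explicit distribution, no choice of $L_1$-norm bound or truncation level gives a smaller squared error, including choices that nearly interpolate the treatments; and

(iii) at the same distribution, the cross-fitted estimator of the average treatment effect has a remainder of at least this order, however it is selected from polynomially many such fits.

The guarantee of efficiency therefore ends at $\alpha=2(d-1)$. The example also shows that the efficiency theorems of Ertefaie et al. (2020) need a further hypothesis.

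## 2 Preliminaries

### 2.1 Data, notation, and target parameter

We observe $n$ independent copies of $O=(W,A,Y)\sim P_0$, where $W\in\mathcal W=[-2,2]^d$, $d\ge2$ is fixed, and $A\in\{0,1\}$. The empirical distribution is $P_n$, the $L^2(P_0)$ norm is $\|\cdot\|$, and the Euclidean norm is $|\cdot|$. Write
$$
G_0(w)=P_0(A=1\mid W=w),\qquad \theta_0=\operatorname{logit}G_0,\qquad Q^a(w)=\mathbb E(Y\mid A=a,W=w).
$$
For any propensity score $G$, put $G(1\mid w)=G(w)$ and $G(0\mid w)=1-G(w)$. Under consistency, positivity and no unmeasured confounding, the counterfactual means are $\psi^a=P_0Q^a$ and the average treatment effect is $\tau_0=\psi^1-\psi^0$. Their efficient influence functions (Robins et al., 1994) are
$$
D^a=\frac{1(A=a)\{Y-Q^a(W)\}}{G_0(a\mid W)}+Q^a(W)-\psi^a,\qquad D^\star=D^1-D^0 .
$$
We call an estimator efficient if it is asymptotically linear with the corresponding influence function.

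Throughout, $\ell=\log n$, boxes and cubes have sides parallel to the axes, and "with high probability" means with probability tending to one. Positive constants $c$, $C$ and $K$ may depend on $P_0$ and on fixed parameters, but not on $n$, and may change between occurrences.

### 2.2 Inverse probability weighted estimators

Given an estimate $G_n$, the full-sample estimators are
$$
\hat\psi^a=P_n\frac{1(A=a)Y}{G_n(a\mid W)},\qquad \hat\tau=\hat\psi^1-\hat\psi^0 .
$$
For cross-fitting, fix $V\ge2$ and split the data into $V$ folds of equal size. Let $P^1_{n,v}$ and $P^0_{n,v}$ be the empirical distributions of fold $v$ and of its complement, and let $G_{n,v}$ be fitted on the complement. The cross-fitted estimators are
$$
\hat\psi^a_{\rm cf}=\frac1V\sum_{v=1}^VP^1_{n,v}\frac{1(A=a)Y}{G_{n,v}(a\mid W)},\qquad \hat\tau_{\rm cf}=\hat\psi^1_{\rm cf}-\hat\psi^0_{\rm cf}.
$$

### 2.3 The highly adaptive lasso estimator

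Let $\phi_t(w)=1(w\ge t)$, the inequality being coordinatewise. A càdlàg function has finite sectional variation norm exactly when $f=\int\phi_t\,d\nu(t)$ for a finite signed measure $\nu$ on $\mathcal W$, and the norm is then $\|f\|_v=|\nu|(\mathcal W)$ (Aistleitner & Dick, 2015; Munch et al., 2024, Proposition 3). Since $\phi_t\phi_u=\phi_{t\vee u}$, these functions form a Banach algebra.

For $s\subset\{1,\dots,d\}$ and $i\le n$, let the knot $t(s,i)$ have coordinates $W_{ij}$ for $j\in s$ and $-2$ for $j\notin s$. The empty set gives the intercept. Let $\mathcal T_n$ be the set of knots, and put
$$
\theta_\beta=\sum_{t\in\mathcal T_n}\beta_t\phi_t,\qquad G_\beta=\operatorname{expit}\theta_\beta,\qquad L(\theta)=\log\{1+e^{\theta(W)}\}-A\theta(W).
$$
The highly adaptive lasso $G_{n,\lambda}=\operatorname{expit}\theta_{n,\lambda}$ minimizes $P_nL(\theta_\beta)$ subject to $\|\beta\|_1\le\lambda$. All our statements hold for every minimizer. A penalized fit is such a minimizer, with $\lambda$ equal to its own $L_1$-norm. For $\kappa\in[0,1/2]$, we write $G^\kappa$ for $G$ truncated to $[\kappa,1-\kappa]$.

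## 3 Methodology

All our lower bounds are proved at the following distribution.

**Example.** For $\alpha\ge1$, let $P_\alpha$ be the distribution under which $W$ has density proportional to $(|w|^2-1)^{\alpha-1}$ on $\{w\in\mathcal W:|w|\ge1\}$, and
$$
\theta_0(w)=w_1w_2\cdots w_d,\qquad Y=\xi\,\{G_0(W)+A-1\},
$$
where $\xi$ is uniform on $[0,2]$ and independent of $(W,A)$.

The covariates are uniform on their support when $\alpha=1$. The nuisance parameters are analytic on the whole cube, the propensity score is bounded away from zero and one, and $\tau_0=1$.

To see the difficulty, consider the contrast
$$
\Delta\theta(w)=\sum_{\sigma\in\{-1,1\}^d}\sigma_1\cdots\sigma_d\,\theta(\sigma_1w_1,\dots,\sigma_dw_d),\qquad w>0 .
$$
The truth has $\Delta\theta_0(w)=2^dw_1\cdots w_d$. For a fitted function, $\Delta\theta_\beta(w)$ is the sum of the coefficients whose knots lie in the box $\prod_j(-w_j,w_j]$. If $w$ is close to the unit sphere, all of this box except its corners lies in the unit ball, where there are no knots. Each small patch of the sphere therefore needs coefficients of its own. For $d=2$ this is related to the classical non-uniqueness of the Dirichlet problem for the wave equation (John, 1941): the function $1-|w|^2$ vanishes on the circle and has zero mixed derivative.

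**Lemma 1.** *Under $P_\alpha$, with high probability, for all $\beta$ and all $\kappa$,*
$$
\|G_\beta^\kappa-G_0\|^2\ge c\max\left\{(1+\|\beta\|_1)^{-\alpha/(d-1)},\ n^{-\alpha/(\alpha+d-1)}\right\}.
$$

The lemma does not depend on how $\beta$ is obtained, so it also covers logistic ridge, relaxed lasso and principal component fits in this basis. To show that its first term is the true cost of approximation, we use two assumptions.

**Assumption 1.** The outcome is bounded, and $\theta_0$, $Q^0$ and $Q^1$ are càdlàg with finite sectional variation norm.

**Assumption 2.** The covariates have a bounded density $p$ with support $S\subset\mathcal W$. There are constants $\alpha\ge1$, $\zeta\in(0,1]$ and $C_0\ge1$ with the following properties.

(a) Every point of $S$ lies in a closed cube $R\subset S$ of side $\zeta$ on which $p$ is within a factor $C_0$ of a function that is nondecreasing in each coordinate, after reversing some of the axes.

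(b) For every box $B\subset S$, we have $P_0(B^*)\le C_0P_0(B)$, where $B^*$ is the concentric box with sides $8/\zeta$ times as long.

(c) For every partition of $\mathcal W$ into equal cubes of side $\delta$, the cells whose closures meet both $S$ and $\mathcal W\setminus S$ number at most $C_0\delta^{1-d}$ and have total probability at most $C_0\delta^\alpha$. We call these the boundary cells.

Parts (a) and (b) hold whenever $S$ is a union of cubes of side $\zeta$ and $p$ is bounded away from zero on $S$. They also allow $p$ to vanish at the boundary like a power. Part (c) defines $\alpha$. Section S1 verifies that $P_\alpha$ satisfies both assumptions.

Define
$$
\delta_n=n^{-2/(3\alpha+2d-2)},\qquad \Lambda_n=\delta_n^{1-d},\qquad r_n=\delta_n^\alpha=\Lambda_n^{-\alpha/(d-1)}=(\Lambda_n/n)^{2/3}.
$$

**Theorem 1.** *There is a constant $K$ for which the following statements hold with high probability.*

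*(i) Under Assumptions 1 and 2, for all $\lambda\in[\ell^K\Lambda_n,n]$,*
$$
\|G_{n,\lambda}-G_0\|^2\le\ell^K(\lambda/n)^{2/3}.
$$
*At the smallest such $\lambda$, the right side is at most $\ell^{2K}r_n$.*

*(ii) Under $P_\alpha$, for all $\lambda\ge0$ and all $\kappa\in[0,1/2]$,*
$$
\|G^\kappa_{n,\lambda}-G_0\|^2\ge\ell^{-K}r_n .
$$

Informally, a bound $\lambda$ leaves a squared approximation error of order $\lambda^{-\alpha/(d-1)}$ near the hole, and lets the fit follow noise elsewhere at a cost of order $(\lambda/n)^{2/3}$. The two are equal at $\Lambda_n$. For $\alpha=1$, the familiar $L^2$ rate $n^{-1/3}$ becomes $n^{-1/(2d+1)}$.

For part (i), we cut the true function off along a staircase near the boundary and then move its knots to the observations. For part (ii), we show that the cost of noise is actually incurred, and that it cannot be hidden in narrow spikes around the observations. All proofs are in the Supplementary Material.

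## 4 Estimation

### 4.1 Rates for the weighted estimators

The upper bound passes to the weighted estimators with no assumption on which basis functions are selected.

**Theorem 2.** *Under Assumptions 1 and 2 there is a constant $K$ with the following property. Let $\lambda_n\in[\ell^K\Lambda_n,\ n/\ell]$ be deterministic, and estimate the propensity score by the highly adaptive lasso with bound $\lambda_n$, truncated at $\kappa=1/\ell$. Then, for $a=0,1$,*
$$
\hat\psi^a-\psi^a=P_nD^a+O_p\{\ell^K(\lambda_n/n)^{2/3}\},
$$
*and the same expansion holds for $\hat\psi^a_{\rm cf}$.*

A slow nuisance rate need not give a slow rate for a functional, since errors of opposite sign may cancel. The outcome in the example is chosen so that they cannot. Under $P_\alpha$ we have $(2A-1)Y=\xi G_0(A\mid W)$, so that for every fixed $G$ with values in $(0,1)$,
$$
P_0\frac{(2A-1)Y}{G(A\mid W)}-\tau_0=P_0\frac{(G-G_0)^2}{G(1-G)} .
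$$
The bias is a chi-squared divergence, and every error in the propensity score adds to it.

**Theorem 3.** *Let $P_0=P_\alpha$. Suppose that each training sample produces a list of at most $n^{C}$ candidate propensity scores, for any fixed $C$. Let $G_{n,v}$ be selected from the $v$th list by an arbitrary rule, which may use all the data and knowledge of $P_0$. There are constants $c$ and $K$ for which the following statements hold with high probability.*

*(i) If every candidate is a highly adaptive lasso fit to its training sample, with any bound and any truncation level, then*
$$
\hat\tau_{\rm cf}-\tau_0-P_nD^\star\ge\ell^{-K}r_n .
$$

*(ii) If every candidate has the form $G_\beta^\kappa$, with knots from its training sample and arbitrary coefficients, then*
$$
\hat\tau_{\rm cf}-\tau_0-P_nD^\star\ge c\,n^{-\alpha/(\alpha+d-1)} .
$$

*(iii) For the full-sample estimator with $G_n=G_{n,\lambda}$, simultaneously for all $\lambda\in[1,\ell^{-K}\Lambda_n]$,*
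$$
\hat\tau-\tau_0-P_nD^\star\ge c\,\lambda^{-\alpha/(d-1)}\ge c\,r_n .
$$

The sequences $n^{1/2}r_n$ and $n^{-1/4}\Lambda_n$ are negative powers of $n$ when $\alpha>2(d-1)$ and positive powers when $\alpha<2(d-1)$. Theorems 2 and 3 therefore give a threshold.

**Corollary 1.** *If $\alpha>2(d-1)$, the choices $\lambda_n=n^{1/4}\exp(-\ell^{1/2})$ and $\kappa=1/\ell$ make $\hat\tau$ and $\hat\tau_{\rm cf}$ efficient at every distribution satisfying Assumptions 1 and 2. If $1\le\alpha<2(d-1)$, then under $P_\alpha$ every estimator in Theorem 3(i) has $n^{1/2}(\hat\tau_{\rm cf}-\tau_0)\to\infty$ in probability, and the best error among these estimators is of order $r_n$ up to logarithms.*

With uniform covariates, the best rate in the example is $n^{-2/5}$ for two covariates and $n^{-2/11}$ for five.

### 4.2 Consequences for undersmoothing

Ertefaie et al. (2020) select $\lambda$ and $\kappa$ by minimizing either a cross-validated component of the efficient influence function or a cross-validated sum of scores. Theorem 3(i) covers both selectors when they are run over a deterministic grid of polynomial size.

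The example also meets the stated hypotheses of their efficiency theorems, in each treatment arm. Their Assumption 1 holds by smoothness. Their Assumption 2 asks that the fitted basis approximate $Q^a/G_0(a\mid\cdot)$. Here that ratio is the constant $2a-1$, which the intercept represents exactly. Their condition (4) asks that the score of some selected basis function be $o_p(n^{-1/2})$. By Lemma S4, every score is at most $(\log2)/\lambda$ in absolute value, so the condition holds once $\lambda_n/n^{1/2}\to\infty$.

Their theorem for the cross-fitted estimator, which expressly allows a diverging norm, therefore fails in at least one arm whenever $\alpha<2(d-1)$. If $3\alpha<2(d-1)$, as for uniform covariates with $d\ge3$, then $\Lambda_n$ exceeds $n^{1/2}$ by a power of $n$. In that case Theorem 3(iii) also contradicts their Theorem 1 as stated, since that statement does not bound $\lambda_n$.

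The missing hypothesis is the $o_p(n^{-1/4})$ rate, which Theorem 1(ii) rules out at every $\lambda$. The obstruction comes from the placement of the knots. Minimization over the whole variation ball does attain that rate, and yields efficient doubly robust estimators (van der Laan, 2017).

### 4.3 Scope of the results

We have not optimized the powers of $\log n$, so the case $\alpha=2(d-1)$ is undecided. Stabilized weights and higher order splines are not covered. For the full-sample weighted estimator, the lower bound covers only $\lambda\le\ell^{-K}\Lambda_n$. Some restriction is needed for a one-sided bound: as $\lambda\to\infty$ the fit interpolates the treatments, and $\hat\tau$ tends to $P_n\{\xi G_0(A\mid W)\}$, which with high probability is below $\tau_0$ by a constant.

---

# Supplementary Material

## S1 The example and the proof of Lemma 1

We first check that $P_\alpha$ satisfies the assumptions. Assumption 1 holds because $\theta_0$ and $Q^a=G_0+a-1$ are smooth on $\mathcal W$.

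For Assumption 2(a), take $\zeta=1/2$. By symmetry it suffices to consider $t\in S$ with $t\ge0$. Let the $j$th side of $R$ be $[t_j,t_j+1/2]$ if $t_j\le3/2$, and $[3/2,2]$ otherwise. The lowest vertex of $R$ is nonnegative and has norm at least one, so $R\subset S$ and $p$ is nondecreasing on $R$.

For (b), it suffices to bound $\int_{B^*}|q|^{\alpha-1}/\int_B|q|^{\alpha-1}$, where $q(w)=|w|^2-1$. Mapping $B$ affinely onto $[-1,1]^d$ turns $q$ into a nonzero polynomial of degree at most two. The ratio is a continuous, scale invariant function of that polynomial, so it is bounded by compactness.

For (c), every boundary cell lies within distance $d^{1/2}\delta$ of the unit sphere.

Next, let $\Omega=\{w:|\theta_0(w)|\le1\}$. For every $G$ and $\kappa$,
$$
\|G^\kappa-G_0\|\ge c\,\|(G-G_0)1_\Omega\|. \tag{S1}
$$
Indeed, if $\operatorname{logit}(1-\kappa)\ge2$, then at each point of $\Omega$ either $G^\kappa=G$ or $|G^\kappa-G_0|\ge\operatorname{expit}2-\operatorname{expit}1$. Otherwise $G^\kappa\le\operatorname{expit}2$ everywhere. Since $\theta_0\ge3$ with positive probability, the left side of (S1) is then at least a constant.

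We also use the fact that, $\theta_0$ being bounded,
$$
|\operatorname{expit}\theta-G_0|\ge c\min(1,|\theta-\theta_0|). \tag{S2}
$$

*Proof of Lemma 1.* Put $\omega=(4d)^{-1/2}$ and, for $0<\delta\le1$,
$$
\Sigma_\delta=\{w:\ \min_jw_j\ge\omega,\ \ \delta/2\le|w|^2-1\le\delta\}.
$$
This set has volume at least $c\delta$. On it, $\omega^d\le\theta_0\le(2/d)^{d/2}\le1$ and $p\ge c\delta^{\alpha-1}$.

Suppose that $|\Delta\theta_\beta|\le2^{d-1}\omega^d$ on at least half of $\Sigma_\delta$, by volume. Since $\Delta\theta_0\ge2^d\omega^d$ there, each such $w$ has a reflection $(\sigma_1w_1,\dots,\sigma_dw_d)$ at which $|\theta_\beta-\theta_0|\ge\omega^d/2$. The reflections lie in $\Omega$ and have the same density as $w$. By (S1) and (S2),
$$
\|G_\beta^\kappa-G_0\|^2\ge c\delta^\alpha. \tag{S3}
$$

On $\Sigma_\delta$, the function $\Delta\phi_t(w)=\prod_j1(-w_j<t_j\le w_j)$ vanishes outside
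$$
N_t=\{w\in\Sigma_\delta:\ |t_j|\le w_j\text{ for all }j\}.
$$
Every knot has $|t|\ge1$. So for $w\in N_t$ the nonnegative numbers $w_j^2-t_j^2$ sum to at most $\delta$, which gives $0\le w_j-|t_j|\le\delta/\omega$. Thus $N_t$ has volume at most $(\delta/\omega)^d$, and it is empty unless $|t|^2\le1+\delta$.

It follows that $\int_{\Sigma_\delta}|\Delta\theta_\beta|\,dw\le C\|\beta\|_1\delta^d$. By Markov's inequality, the supposition above holds for $\delta=c_1(1+\|\beta\|_1)^{-1/(d-1)}$ if $c_1$ is small enough. Then (S3) gives the first bound.

For the second bound, take $\delta=c_1n^{-1/(\alpha+d-1)}$. A knot with $|t|^2\le1+\delta$ must be an observation $W_i$. Since $n\delta^\alpha\to\infty$, with high probability there are at most $Cn\delta^\alpha$ such knots. Their sets $N_t$ cover volume at most $Cn\delta^{\alpha+d}=Cc_1^{\alpha+d-1}\delta$. For small $c_1$, every $\Delta\theta_\beta$ therefore vanishes on half of $\Sigma_\delta$, and (S3) applies. ∎

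## S2 An empirical process bound

Let $\Theta(k,\lambda)$ consist of the functions $\sum_{l=1}^kb_l\phi_{t_l}+f$ with arbitrary $b_l\in\mathbb R$, $t_l\in\mathcal W$ and $\|f\|_v\le\lambda$.

**Lemma S1.** *Let $\Phi(o,x)$, which may depend on $n$, satisfy $|\Phi|\le C$ and $|\Phi(o,x)-\Phi(o,x')|\le C|\arctan x-\arctan x'|$. Put $\Phi_\theta(o)=\Phi\{o,\theta(w)\}$. There is a constant $K$ such that, with high probability, for all $k,\lambda\in[1,n]$ and $\theta\in\Theta(k,\lambda)$,*
$$
|(P_n-P_0)\Phi_\theta|\le\rho\,(\|\Phi_\theta\|+\rho),\qquad \rho=\ell^K\{(k/n)^{1/2}+(\lambda/n)^{1/3}\}.
$$

*Proof.* Rescale so that $|\Phi|\le1/4$. For every probability measure on a cube and every $N\ge2$, there are $N$ points whose empirical distribution function is uniformly within $C(\log N)^{d-1/2}/N$ of that of the measure (Aistleitner et al., 2017, Theorem 1). Apply this to the positive and negative parts of the measure of $f$. For $0<\epsilon\le1$, each $\theta\in\Theta(k,\lambda)$ is then uniformly within $\epsilon$ of a linear combination of
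$$
N\le k+C(\lambda/\epsilon)\log^d(2\lambda/\epsilon)
$$
functions $\phi_t$.

On $m$ points, $N$ such indicators have at most $(m+1)^{dN}$ joint patterns. For each pattern, the subgraphs of their linear combinations pick out at most $(m+1)^N$ subsets. These combinations, and their arctangents, therefore have Vapnik–Chervonenkis subgraph index at most $CN\log(2N)$. A bounded class with index $I$ has uniform $L^2$ entropy at most $CI\log(2/\epsilon)$ at radius $\epsilon$ (van der Vaart & Wellner, 1996, Theorem 2.6.7). Hence $\{\Phi_\theta:\theta\in\Theta(k,\lambda)\}$ has uniform entropy at most $C(k+\lambda/\epsilon)\log^{d+2}(2n/\epsilon)$.

Put $\rho_0=(k/n)^{1/2}+(\lambda/n)^{1/3}$. The claim is trivial if $\rho_0\ge1/4$. For $\rho_0\le u<1$, the uniform entropy integral up to $u$ satisfies
$$
J(u)\le C\ell^{d+2}\{uk^{1/2}+(\lambda u)^{1/2}\}\le C\ell^{d+2}n^{1/2}u\rho_0 .
$$
Let $Z$ be the supremum of $|(P_n-P_0)\Phi_\theta|$ over the members with $\|\Phi_\theta\|<u$. For classes bounded by one, Theorem 2.1 of van der Vaart & Wellner (2011) gives
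$$
\mathbb EZ\le C\{n^{-1/2}J(u)+J(u)^2/(nu^2)\}\le C\ell^{2d+4}u\rho_0 .
$$
Talagrand's inequality (Bousquet, 2002) gives $Z\le C\{\mathbb EZ+u(\ell/n)^{1/2}+\ell/n\}$ with probability at least $1-1/n$. A union bound over the $O(\ell^3)$ dyadic values of $(k,\lambda,u)$ completes the proof. ∎

Define the squared Hellinger distance
$$
h^2(G)=P_0\sum_{a=0}^1\{G(a\mid W)^{1/2}-G_0(a\mid W)^{1/2}\}^2\ \ge\ \|G-G_0\|^2 .
$$
For $G=\operatorname{expit}\theta$, the function $\Phi_\theta=\{G(A\mid W)/G_0(A\mid W)\}^{1/2}-1$ has mean $-h^2(G)/2$ and norm $h(G)$. Under Assumption 1 it meets the conditions of Lemma S1. The usual likelihood argument (van de Geer, 2000) now shows that, with high probability, for all $\lambda\in[1,n]$ and $\theta\in\Theta(1,\lambda)$,
$$
P_nL(\theta_0)-P_nL(\theta)=2P_n\log(1+\Phi_\theta)\le2P_n\Phi_\theta\le-\tfrac12h^2(G)+\ell^K(\lambda/n)^{2/3}. \tag{S4}
$$

## S3 Approximation from observed knots and the proof of Theorem 1(i)

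Put $\eta=r_n/\Lambda_n$, so that $n\eta=n^b$ with $b=\alpha/(3\alpha+2d-2)>0$. The next lemma moves a knot in the support to the observations. It combines a sparse grid decomposition (Smolyak, 1963) with matrix concentration, in the spirit of the sampling bounds of Cohen et al. (2013).

**Lemma S2.** *Under Assumption 2, let $R$ be a cube as in part (a). For large $n$, with probability at least $1-\exp(-n^{b/3})$, every $t\in R$ has coefficients $c_1,\dots,c_n$ such that*
$$
\sum_i|c_i|\le\ell^K,\qquad P_n\Big|\phi_t-\sum_ic_i\phi_{W_i}\Big|\le\ell^K\eta .
$$
*Neither $K$ nor the required size of $n$ depends on $R$.*

*Proof.* We regard $F_w(t)=\phi_t(w)$ as a function of $t\in R$.

*Step 1: an averaging operator.* Subdivide each side of $R$ dyadically. Call a half of a dyadic interval favoured if it lies in the direction in which the monotone function of part (a) increases. For $j\ge0$, let $E^j_lF(t)$ be the Lebesgue average of $F$, in coordinate $l$, over the favoured half of the level-$j$ interval containing $t_l$. With $J=\lceil\log_2n\rceil$, set
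$$
\nabla^0_l=E^0_l,\qquad\nabla^j_l=E^j_l-E^{j-1}_l\quad(1\le j\le J),\qquad\nabla^{J+1}_l=I-E^J_l .
$$
The operators $\nabla_{\mathbf j}=\prod_l\nabla_l^{j_l}$, for $\mathbf j\in\{0,\dots,J+1\}^d$, sum to the identity $I$.

Let $B_{\mathbf j}(t)$ be the closed box whose $l$th side is the level-$(j_l-1)$ interval containing $t_l$ if $j_l\ge1$, and $[-2,2]$ if $j_l=0$. The function $x\mapsto1(w_l\ge x)$ is constant on intervals not containing $w_l$. Hence
$$
|\nabla_{\mathbf j}F_w(t)|\le1\{w\in B_{\mathbf j}(t)\}.
$$
Define
$$
MF(t)=\sum_{\mathbf j:\ P_0\{B_{\mathbf j}(t)\}\ge\eta}\nabla_{\mathbf j}F(t).
$$
No index with some $j_l=J+1$ is retained, because its box has probability at most $C/n<\eta$.

There are polynomially many boxes $B_{\mathbf j}(t)$, and they include the closures of all dyadic boxes with levels at most $J$. By Chernoff's bound, outside an event of probability at most $\exp(-cn^b)$, each of them satisfies
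$$
P_n(B)\le2\max\{P_0(B),\eta/C_0\}. \tag{S5}
$$
When (S5) holds,
$$
\sup_{t\in R}\int|(I-M)F_w(t)|\,dP_n(w)\le2(J+2)^d\eta. \tag{S6}
$$

*Step 2: its kernel.* Each retained $\nabla_{\mathbf j}F(t)$ is a signed sum of at most $2^d$ Lebesgue averages of $F$. Each average is over the favoured corner $B^+$ of a dyadic box $B\ni t$ with $B^*\supset B_{\mathbf j}(t)$. By (b), $P_0(B)\ge\eta/C_0$.

Let $B^-$ be the opposite corner of $B$. Part (b) gives $P_0(B^-)\ge P_0(B)/C_0$. By (a), every value of $p$ on $B^+$ is at least a constant times every value on $B^-$. Hence $p\ge cP_0(B)/\operatorname{vol}(B^+)$ on $B^+$.

It follows that $MF(t)=\int_RM(t,u)F(u)\,dP_0(u)$, with
$$
|M(t,u)|\le C\sum_B\frac{1_B(t)1_B(u)}{P_0(B)} .
$$
The sum is over the dyadic boxes with levels at most $J$ and probability at least $\eta/C_0$. A point lies in at most $(J+1)^d$ of them. So for some $H=C\ell^d$, the kernel is bounded by $H/\eta$, and its absolute integral in either variable is at most $H$. Therefore $M$ has norm at most $H$ on both $L^\infty$ and $L^2(R,P_0)$, and
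$$
\|M(t,\cdot)\|^2\le H^2/\eta,\qquad\|M(\cdot,u)\|^2\le H^2/\eta .
$$

*Step 3: sampling.* Let
$$
M_nF(t)=\frac1n\sum_{i:\,W_i\in R}M(t,W_i)F(W_i),\qquad T=(M-M_n)M .
$$
By (S5), the absolute weights in $M_n$ sum to at most $2H$. Thus $\|T\|_{\infty\to\infty}\le3H^2$ and $\|T\|_{2\to\infty}\le3H^2\eta^{-1/2}$.

The operator $M_nM$ is the average of the independent operators
$$
X_i=1_R(W_i)\,M(\cdot,W_i)\otimes M(W_i,\cdot).
$$
These have rank at most one, mean $M^2$ and norm at most $H^2/\eta$. Moreover,
$$
\mathbb EX_iX_i^*\preceq(H^2/\eta)MM^*,\qquad \mathbb EX_i^*X_i\preceq(H^2/\eta)M^*M .
$$
They act between fixed spaces of dimension at most $(2n)^d$, because $M(t,u)$ depends on $t$ only through its finest dyadic cell.

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) concerns a sum of independent centred $m\times m$ matrices of norm at most $U_0$, whose two variance matrices have norm at most $v$. It states that the sum has norm at least $x$ with probability at most $2m\exp\{-x^2/(2v+2U_0x/3)\}$. Take $U_0=2H^2/\eta$, $v=nH^4/\eta$ and $x=n^{1-b/4}$. Then $\|T\|_{2\to2}\le n^{-b/4}$, outside an event of probability at most $2(2n)^d\exp(-cn^{b/2}/H^4)$. For a large fixed integer $q$, this gives
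$$
\|T^q\|_{\infty\to\infty}\le3H^2\eta^{-1/2}n^{-b(q-1)/4}\le\eta .
$$

*Step 4: the coefficients.* Expanding the product shows that $I-T=M_n+(I+M-M_n)(I-M)$. Multiplying on the left by $U=I+T+\dots+T^{q-1}$ gives
$$
I-UM_n=T^q+U(I+M-M_n)(I-M). \tag{S7}
$$
At a fixed $t$, we have $UM_nF(t)=\sum_ic_iF(W_i)$ with $\sum_i|c_i|\le\ell^K$. Likewise, $U(I+M-M_n)$ evaluated at $t$ is integration against a signed measure on $R$ of total variation at most $\ell^K$. Apply (S7) to $F_w$, take absolute values and integrate with respect to $P_n(w)$. The first term contributes at most $\eta$. By Fubini's theorem and (S6), the second contributes at most $2\ell^K(J+2)^d\eta$. ∎

**Lemma S3.** *Under Assumption 2, with high probability, every $f$ with $\|f\|_v\le1$ has a coefficient vector $\beta$ with $\|\beta\|_1\le\ell^K\Lambda_n$ and $P_n|f-\theta_\beta|\le\ell^Kr_n$.*

*Proof.* The functions $\phi_t$ have finitely many restrictions to the sample. So on the sample $f$ is a finite combination of them with $L_1$-norm at most one, and it suffices to treat $f=\phi_t$.

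Take a grid on $\mathcal W$ of mesh $\delta\asymp\delta_n$, with half-open cells, and a refinement of mesh $\asymp1/n$. Rounding $t$ to the fine grid changes $\phi_t$ on $d$ slabs of that grid. With high probability every such slab has $P_n$-mass at most $r_n$. We may therefore assume that $t$ is on the fine grid.

Let $S_\delta$ be the union of the coarse cells whose closures lie in $S$. Almost surely, the observations outside $S_\delta$ lie in boundary cells. By (c), they have $P_n$-mass at most $Cr_n$ with high probability. It remains to approximate $\phi_t1_{S_\delta}$.

By inclusion–exclusion, $1_{S_\delta}=\sum_u\gamma_u\phi_u$ on $\mathbb R^d$, where $u$ runs over the coarse vertices and $|\gamma_u|\le2^d$. The coefficient $\gamma_u$ is zero if all or none of the cells adjacent to $u$ belong to $S_\delta$. Any other vertex lies on a boundary cell or on a face of $\mathcal W$. Hence $\sum_u|\gamma_u|\le C\delta^{1-d}$, and
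$$
\phi_t1_{S_\delta}=\sum_u\gamma_u\phi_{t\vee u}
$$
has coefficients of $L_1$-norm at most $C\Lambda_n$.

This function is also a sum of indicators of half-open boxes whose closures lie in $S$, so it has an expansion with all its knots in $S$. Distinct $\phi_u$ are linearly independent on $\mathbb R^d$, so the two expansions agree after collecting terms.

Choose a cube $R$ for each of the polynomially many fine grid points in $S$. With high probability Lemma S2 holds for all these cubes. Replacing each knot as in that lemma gives $L_1$-norm at most $C\Lambda_n\ell^K$ and error at most $C\Lambda_n\ell^K\eta=C\ell^Kr_n$. ∎

Let $\mu_\lambda=\max_{t\in\mathcal T_n}|P_n\phi_t(A-G_{n,\lambda})|$ be the largest score of the fit.

**Lemma S4.** *For every $\lambda$, we have $\lambda\mu_\lambda\le\log2$. Under Assumptions 1 and 2 there is a constant $K$ such that, with high probability, for all $\lambda\in[\ell^K\Lambda_n,n]$ and all $f$ with $\|f\|_v\le1$,*
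$$
h^2(G_{n,\lambda})+\lambda\mu_\lambda+|P_nf(A-G_{n,\lambda})|\le\ell^K(\lambda/n)^{2/3}.
$$

*Proof.* By first order optimality, the fitted coefficients maximize $P_n\theta_\beta(A-G_{n,\lambda})$ over $\|\beta\|_1\le\lambda$. The maximum is $\lambda\mu_\lambda$. By convexity, for every $\beta$,
$$
P_nL(\theta_\beta)-P_nL(\theta_{n,\lambda})\ge P_n(\theta_{n,\lambda}-\theta_\beta)(A-G_{n,\lambda})\ge(\lambda-\|\beta\|_1)\mu_\lambda .
$$
Taking $\beta=0$ proves the first claim.

Let $K'$ be an exponent that serves in both Lemma S3 and (S4). Take $\beta$ to be the approximation of $\theta_0$ from Lemma S3. If $K>K'$, its norm is at most $\lambda/2$ for large $n$. The loss is 1-Lipschitz in $\theta$, so
$$
\tfrac12\lambda\mu_\lambda\le C\ell^{K'}r_n-\tfrac12h^2(G_{n,\lambda})+\ell^{K'}(\lambda/n)^{2/3}.
$$
Approximating $f$ in the same way gives $|P_nf(A-G_{n,\lambda})|\le\lambda\mu_\lambda+\ell^{K'}r_n$. Since $r_n\le(\lambda/n)^{2/3}$, the lemma follows. ∎

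Theorem 1(i) follows from $\|G-G_0\|\le h(G)$.

## S4 Proof of Theorem 1(ii)

In this section $P_0=P_\alpha$. We first show that small scores force a fit to follow the noise at the observations.

**Lemma S5.** *With high probability, the following holds for all $z\in[1,n^{1/3}]$ and all functions $G$. If $\max_{t\in\mathcal T_n}|P_n\phi_t(A-G)|\le z/n$, then $P_n(|G-G_0|1_\Omega)\ge c/z$.*

*Proof.* With high probability at least $cn$ observations have $|W_{i1}|\le2^{1-d}$. They all lie in $\Omega$. Condition on the covariates and order these observations by their first coordinate. For each power of two $m\le n^{3/4}$, form $N_m\ge cn/m$ consecutive blocks of size $m$.

The block sums $Z_1,\dots,Z_{N_m}$ of $A_i-G_0(W_i)$ are independent, with $cm\le\mathbb EZ_k^2\le m$ and $\mathbb EZ_k^4\le Cm^2$. Hölder's inequality gives $\mathbb E|Z_k|\ge2c_1m^{1/2}$ for some $c_1>0$. By Chebyshev's inequality,
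$$
\sum_k|Z_k|\ge c_1N_mm^{1/2}
$$
except with probability $Cm/n$. These probabilities sum to $o(1)$ over the powers of two.

On the sample, the indicator of a block is a basis function with $s=\{1\}$ or a difference of two such functions. So the block sum of $A_i-G(W_i)$ is at most $2z$ in absolute value, and
$$
nP_n(|G-G_0|1_\Omega)\ge N_m(c_1m^{1/2}-2z).
$$
Take $m$ to be the least power of two with $c_1m^{1/2}\ge4z$. The right side is then at least $cn/z$. ∎

Next we show that, in this basis, error at the observations entails error in the population, however large the coefficients are.

**Lemma S6.** *For every $\gamma\in(0,1/2]$ there is $\gamma'>0$ such that, with high probability, every $\beta$ with $\|G_\beta-G_0\|\le n^{-\gamma}$ satisfies $P_n|G_\beta-G_0|\le n^{-\gamma'}$.*

*Proof.* Put $\epsilon=n^{-2\gamma/(d+\alpha+2)}$. Call $i$ regular if $W_i+[-2\epsilon,2\epsilon]^d\subset S$ and $|W_{ij}-W_{i'j}|>2\epsilon/n$ for all $j$ and all $i'\ne i$. The density is bounded, so an index is irregular with probability at most $C\epsilon$. By Markov's inequality, with high probability at most $n\epsilon^{1/2}$ indices are irregular.

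Call a regular $i$ large if $|\beta_{t(s,i)}|>\epsilon$ for some nonempty $s$. Fix such an $s$ and some $j\in s$. Consider the points $w$ with
$$
W_{ij}-\epsilon/n\le w_j<W_{ij},\qquad|w_l-W_{il}|\le\epsilon\quad(l\ne j),
$$
and let $w'$ be $w$ shifted by $\epsilon/n$ in coordinate $j$. By regularity, only basis functions of observation $i$ change between $w$ and $w'$. Thus
$$
\theta_\beta(w')-\theta_\beta(w)=\sum_{s'\ni j}\beta_{t(s',i)}\prod_{l\in s'\setminus\{j\}}1(w_l\ge W_{il}).
$$
This jump is constant on each of the $2^{d-1}$ orthants around $W_i$ in the other coordinates. By Möbius inversion, $\beta_{t(s,i)}$ is a signed sum of at most $2^{d-1}$ of these constants. So on one orthant the jump exceeds $2^{1-d}\epsilon$ in absolute value, whereas $\theta_0$ changes by at most $C\epsilon/n$.

On that orthant, (S2) gives $|G_\beta-G_0|\ge c\epsilon$ at $w$ or at $w'$. These points $w$ have volume $\epsilon^d/n$, and $p\ge c\epsilon^{\alpha-1}$ at both $w$ and $w'$. The slab $\{|w_j-W_{ij}|\le\epsilon/n\}$ therefore contributes at least $c\epsilon^{d+\alpha+1}/n$ to $\|G_\beta-G_0\|^2$. For each $j$, the slabs of distinct regular indices are disjoint. Hence the number of large indices is at most
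$$
Cn^{1-2\gamma}\epsilon^{-(d+\alpha+1)}=Cn\epsilon .
$$

The intercept and the terms of the irregular and large indices number at most $Cn\epsilon^{1/2}$. All other coefficients are at most $\epsilon$ in absolute value. So $\theta_\beta\in\Theta(Cn\epsilon^{1/2},2^dn\epsilon)$, and for this class $\rho$ is bounded by a negative power of $n$. Lemma S1, with $\Phi(o,x)=|\operatorname{expit}x-G_0(w)|$, gives $P_n|G_\beta-G_0|\le2n^{-\gamma}+\rho^2$. ∎

*Proof of Theorem 1(ii).* Fix $K\ge1$ for which Lemmas S1 and S4 hold, and write $g=G_{n,\lambda}-G_0$. We treat three ranges of $\lambda$. None of the events used depends on $\lambda$ or $\kappa$.

*Range 1: $\lambda\le\ell^K\Lambda_n$.* Lemma 1 gives a squared error of at least $c\ell^{-K\alpha/(d-1)}r_n$.

*Range 2: $\ell^K\Lambda_n\le\lambda\le n\ell^{-12K}$.* Put $x=(\lambda/n)^{1/3}$, so that $r_n^{1/2}\le x\le\ell^{-4K}$. Lemma S4 gives $n\mu_\lambda\le\ell^K/x$, and $\ell^K/x\in[1,n^{1/3}]$ for large $n$. Lemmas S5 and S1 give, in turn,
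$$
c\ell^{-K}x\le P_n(|g|1_\Omega)\le2\|g1_\Omega\|+4\ell^{2K}x^2 .
$$
The last term is at most $4\ell^{-2K}x$, so $\|g1_\Omega\|\ge c\ell^{-K}x$. By (S1), the squared error after truncation is at least $c\ell^{-2K}r_n$.

*Range 3: $\lambda\ge n\ell^{-12K}$.* The first claim of Lemma S4 gives $n\mu_\lambda\le\ell^{12K}$, so $P_n|g|\ge c\ell^{-12K}$ by Lemma S5. Put $\epsilon=r_n^{1/(d+2)}$, a negative power of $n$. Lemma S6 then implies $\|g\|^2>\epsilon$.

It remains to allow for truncation. The maximum of $|\theta_0|$ is $2^d$, attained at the vertices of $\mathcal W$. Suppose first that $\operatorname{logit}(1-\kappa)\le2^d-2\epsilon$. Then the truncated fit errs by at least $c\epsilon$ on $\{\theta_0\ge2^d-\epsilon\}$, which has probability at least $c\epsilon^d$.

Otherwise the truncated fit errs by at least $c\epsilon|g|$ on $\{|\theta_0|\le2^d-3\epsilon\}$. The complement of this set has probability at most $C\epsilon^d$, so the squared error is at least $c\epsilon^2(\epsilon-C\epsilon^d)$. In both cases it is at least $c\epsilon^{d+2}=cr_n$. ∎

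## S5 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* By symmetry take $a=1$. The function $f=Q^1/G_0=Q^1(1+e^{-\theta_0})$ has finite sectional variation norm, and $D^1+\psi^1=AY/G_0-f(A-G_0)$. Let $G_v$ be the untruncated fit to training sample $v$, and put
$$
\Phi'_v=AY\left(\frac1{G_v^\kappa}-\frac1{G_0}\right),\qquad\Phi''_v=f\,(G_v-G_0).
$$
Both $P^0_{n,v}$ and $P^1_{n,v}$ average to $P_n$ over $v$. Hence
$$
\hat\psi^1_{\rm cf}-\psi^1-P_nD^1=\frac1V\sum_v\left\{P^1_{n,v}\Phi'_v+P^0_{n,v}\Phi''_v+P^0_{n,v}f(A-G_v)\right\}. \tag{S8}
$$
The full-sample estimator satisfies the same identity with a single summand and both empirical distributions equal to $P_n$.

Call a quantity negligible if it is $O_p\{\ell^K(\lambda_n/n)^{2/3}\}$ for some $K$. By Lemma S4, $\|G_v-G_0\|^2$ and the last term in (S8) are negligible.

For large $n$ we have $2\kappa\le G_0\le1-2\kappa$, so $\|\Phi'_v\|+\|\Phi''_v\|\le C\ell\|G_v-G_0\|$. Apply Lemma S1 to $\ell^{-2}\Phi'_v$ on the validation sample and to $\Phi''_v$ on the training sample. It shows that replacing their empirical means by means under $P_0$ makes a negligible change. Finally, $\mathbb E(AY\mid W)=fG_0^2$, so
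$$
P_0(\Phi'_v+\Phi''_v)=P_0\,f\left\{\frac{(G_0-G_v^\kappa)^2}{G_v^\kappa}+G_v-G_v^\kappa\right\}.
$$
We have $|G_v^\kappa-G_0|\le|G_v-G_0|$ and $G_v^\kappa\ge1/\ell$. Also, $G_v\ne G_v^\kappa$ only where $|G_v-G_0|\ge c$. The display is therefore at most $C\ell\|G_v-G_0\|^2$ in absolute value, which is negligible. ∎

*Proof of Theorem 3.* Under $P_\alpha$ we have $(2A-1)Y=\xi G_0(A\mid W)$, $\tau_0=1$ and $D^\star=\xi-1$. The inequality $x-1\ge2(1-x^{-1/2})$ for $x>0$ gives
$$
\frac{(2A-1)Y}{G(A\mid W)}-\tau_0-D^\star
=\xi\left\{\frac{G_0(A\mid W)}{G(A\mid W)}-1\right\}
\ge 2\xi\left[1-\left\{\frac{G(A\mid W)}{G_0(A\mid W)}\right\}^{1/2}\right]=:X_G .
$$
The variable $X_G$ is bounded uniformly in $G$, even when the weights are not. It has mean $h^2(G)$ and second moment $16h^2(G)/3$.

Condition on training sample $v$. For each candidate $G$, Bernstein's inequality gives $P^1_{n,v}X_G\ge h^2(G)/2$, except with probability $\exp\{-cnh^2(G)\}$. With high probability, every candidate has $h^2(G)\ge\ell^{-K}r_n$ in case (i), by Theorem 1(ii). In case (ii), every candidate has $h^2(G)\ge cn^{-\alpha/(\alpha+d-1)}$, by Lemma 1. In both cases $nh^2(G)$ exceeds a positive power of $n$, so a union bound covers all candidates and all folds. Whatever the selection rule,
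$$
\hat\tau_{\rm cf}-\tau_0-P_nD^\star\ge\frac1{2V}\sum_vh^2(G_{n,v}).
$$
This proves (i) and (ii).

For (iii), apply Lemma S1 to $X_G$ and let $K'$ be its exponent. Let $1\le\lambda\le\ell^{-4K'}\Lambda_n$ and $G=G_{n,\lambda}$. Then $\rho^2\le4\ell^{2K'}(\lambda/n)^{2/3}=o(r_n)$, uniformly in $\lambda$. Lemma 1 gives $h^2(G)\ge c\lambda^{-\alpha/(d-1)}\ge cr_n$. Hence, with high probability and for all such $\lambda$,
$$
\hat\tau-\tau_0-P_nD^\star\ge P_nX_G\ge h^2(G)-\rho\{Ch(G)+\rho\}\ge\tfrac12h^2(G).\qquad∎
$$
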